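# Sharp regularity and nowhere smooth optimal interfaces in nonlocal models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interfaces in nonlocal models can be identified by minimizing a tracking functional with perimeter regularization over smooth closed curves. We show that this shape space can be too small when the kernel is truncated. On the unit square, for bounded convolution kernels of bounded variation and Lipschitz data, optimal sets exist and their boundaries inside the square are of class $C^{2,1}$. Truncation by squares shows that this cannot be improved to $C^3$, even for polynomial data. For a kernel that is truncated by a disc in the inclusion and is smooth in the surrounding phase, we construct polynomial data whose unique optimal interface is a convex $C^7$ curve without any $C^\infty$ arc.

## 1 Introduction

Nonlocal models describe diffusion and mechanics through interactions between distinct points [4]. In practice these interactions are cut off at a finite distance, the horizon. Schulz, Schuster and Vollmann [1] use shape optimization to identify an interface in such a model. They minimize a tracking functional with perimeter regularization over the space $\mathcal A$ of $C^\infty$ Jordan curves, derive a shape derivative and apply a descent method. Second derivatives and local-to-nonlocal couplings are treated in [2, 3]. To the best of our knowledge, it has remained open whether the minimum is attained in $\mathcal A$, and how regular an optimal interface is.

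Related problems suggest that smooth data give smooth interfaces. For the perimeter plus a Coulomb interaction, regular critical sets are $C^\infty$ [5] and even analytic [6]. On the other hand, a truncated kernel copies a singularity of the forcing to multiples of the horizon, with a gain of derivatives at each step. This was found for the peridynamic bar in [7]; see also [8]. Those results concern the state in a fixed geometry.

In this paper we show that truncation limits the regularity of the optimal interface itself. We work on the unit square with bounded, phase-dependent convolution kernels of bounded variation.

- For Lipschitz data, minimizers exist among sets of finite perimeter, and their interfaces are $C^{2,1}$ (Theorem 4.1).
- For the nonsymmetric test problem of [1] there are polynomial data whose unique optimal interface is exactly $C^{3,1/2}$. If its interaction discs are replaced by squares, the interface need not be $C^3$, so Theorem 4.1 is sharp. In both cases the infimum over $\mathcal A$ is not attained (Theorem 4.3).
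- Suppose that the kernel is constant on a disc in the inclusion and smooth in the other phase, and that the forcing is positive. Then, for any smooth data, *every* sufficiently curved stationary oval in a strip along the boundary is $C^7$ but not $C^8$. If an associated billiard has irrational rotation number, the oval has exactly $7+5n$ continuous derivatives near the $n$-th point of a dense orbit (Theorem 5.2). This occurs for a unique global minimizer with polynomial data (Theorem 5.5).

The last result needs two ingredients. The first is a local analysis of how the optimality condition creates singularities and passes them along the interface. The map that transports them is a curvilinear version of John's chess billiard [9], which also governs internal waves [10]. The second is a construction of unique, nearly circular global minimizers. It follows the rescaling scheme known from small droplets in nonlocal isoperimetric problems; see, e.g., [12].

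The paper is organized as follows. Section 2 states the problem, and Section 3 derives the optimality condition. Section 4 establishes the sharp regularity class, and Section 5 treats nowhere smooth interfaces. The construction of the minimizers is carried out in Appendix A.

## 2 Problem formulation

Let $\Omega=(0,1)^2$. A measurable set $E\subset\Omega$ defines $\Omega_1=E$, $\Omega_2=\Omega\setminus E$ and $\Omega_I=\mathbb R^2\setminus\Omega$, with indicator functions $\chi_1,\chi_2,\chi_I$. The interface is $\Gamma=\partial E$. For $i\in\{1,2\}$ and $j\in\{1,2,I\}$ we set
$$\gamma_E(x,y)=k_{ij}(x-y),\qquad f_E(x)=f_i(x)\qquad\text{for }x\in\Omega_i,\ y\in\Omega_j .$$

**Assumption (A).** Each $k_{ij}$ is even, nonnegative, bounded, compactly supported, of bounded variation, and bounded below by a positive constant near the origin. The functions $f_1,f_2$ and the data $\bar u$ are Lipschitz on $\overline\Omega$.

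We assume (A) throughout. The state $u=u^E$ vanishes on $\Omega_I$ and solves
$$-\mathcal L_Eu(x):=\lambda(x)u(x)-\int_\Omega\gamma_E(y,x)u(y)\,dy=f_E(x)\quad\text{in }\Omega, \tag{1}$$
where $\lambda(x)=\int_{\mathbb R^2}\gamma_E(x,y)\,dy$. For $\nu>0$ we consider the problem
$$\min_{E\subset\Omega}\ J(E):=j(E)+\nu P(E),\qquad j(E):=\frac12\int_\Omega(u^E-\bar u)^2\,dx, \tag{2}$$
where $P$ is the perimeter in $\mathbb R^2$. Sets that differ by a null set are identified. The problem of [1] is (2) restricted to $\Gamma\in\mathcal A$.

## 3 Basic concepts and the optimality condition

### 3.1 Notations and known results

We write $e_\theta=(\cos\theta,\sin\theta)$, $e_\theta^\perp=e_{\theta+\pi/2}$ and $t_+=\max(t,0)$. The outer normal of $E$ is $\mathbf n$, and the curvature $\kappa$ is positive for discs. Unless stated otherwise, constants depend only on the kernels, the forcing and $\nu$. For a kernel $k$ as in (A) we have
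$$\|k*w\|_\infty\le C\|w\|_{L^1},\qquad \|k*w\|_{W^{1,\infty}}\le C\|w\|_\infty. \tag{3}$$

A bounded set $G\subset\mathbb R^2$ is a *$\Lambda$-minimizer* if $P(G)\le P(H)+\Lambda|G\Delta H|$ for all bounded $H$. We use the following facts; see [11, Part III] and [5, Theorem 3.3].

- **(F1)** A planar $\Lambda$-minimizer has an open representative with $C^1$ boundary.
- **(F2)** There are $c,t_0>0$, depending only on $\Lambda$, such that $P(G;B_t(x))\ge ct$ for $x\in\partial G$ and $t\le t_0$.
- **(F3)** Suppose that $\Lambda$-minimizers $G_n$ lie in a fixed ball and $|G_n\Delta B_1|\to0$. Then $G_n=\{te_\theta:0\le t<\varrho_n(\theta)\}$ for large $n$, and $\varrho_n\to1$ in $C^1$.

We also need the following facts on circle maps [13, Chapters 11 and 12].

- **(F4)** The rotation number of an orientation-preserving circle homeomorphism is continuous with respect to uniform convergence. It is irrational exactly if there is no periodic point. In that case every forward orbit is dense, provided the map is a $C^2$ diffeomorphism (Denjoy).

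### 3.2 Adjoint equation and first-order expansion

The adjoint $v$ vanishes on $\Omega_I$ and solves
$$\lambda(x)v(x)-\int_\Omega\gamma_E(x,y)v(y)\,dy=u(x)-\bar u(x)\quad\text{in }\Omega. \tag{4}$$
Its sign is opposite to that in [1].

**Lemma 3.1.** *For any bounded right-hand side, (1) and (4) have unique bounded solutions. The solution operators preserve positivity and are bounded in the $L^1$ and $L^\infty$ norms, uniformly in $E$.*

*Proof.* Let $Kw(x)=\lambda(x)^{-1}\int_\Omega\gamma_E(x,y)w(y)\,dy$. This is the transition operator of a Markov chain that is killed on leaving $\Omega$. By (A) there is $\varepsilon>0$ such that each step increases the first coordinate by at least $\varepsilon$ with probability at least $\varepsilon$. Hence $\|K^n\|_{L^\infty\to L^\infty}\le1-\varepsilon^n$ for $n=\lceil1/\varepsilon\rceil$.

Neumann series therefore invert $I-K$ on $L^\infty$ and its transpose $I-K'$ on $L^1$. Both $K$ and $K'$ map $L^1$ boundedly to $L^\infty$. The remaining bounds follow from
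$$(I-K)^{-1}=I+(I-K)^{-1}K,\qquad (I-K')^{-1}=I+K'(I-K')^{-1}.$$
Finally, the left-hand sides of (1) and (4) are $(I-K')(\lambda u)$ and $\lambda(I-K)v$. ∎

On $\Omega_i$ the functions $\lambda,u,v$ coincide with
$$\lambda_i=\sum_{j=1,2,I}k_{ij}*\chi_j,\qquad u_i=\frac{f_i+\sum_{j=1,2}k_{ji}*(\chi_ju)}{\lambda_i},\qquad v_i=\frac{u_i-\bar u+\sum_{j=1,2}k_{ij}*(\chi_jv)}{\lambda_i}. \tag{5}$$
By (3) these functions are Lipschitz on all of $\overline\Omega$, and $\|u_i\|_{W^{1,\infty}}\le C$. We define $g=g_1-g_2$, where
$$g_i=\frac12(u_i-\bar u)^2+\sum_{j=1,2}\Big(u_i\,\big(k_{ij}*(\chi_jv)\big)-k_{ji}*(\chi_juv)\Big). \tag{6}$$
Then $g$ is Lipschitz and $\|g\|_\infty\le C(1+\|\bar u\|_\infty)$. The next lemma gives the first variation without differentiating the discontinuous kernel.

**Lemma 3.2.** *Let $E,F\subset\Omega$ and $D=E\Delta F$, and let $g$ belong to $E$. Then*
$$\|u^F-u^E\|_{L^1}+\|u_i^F-u_i^E\|_\infty\le C|D|, \tag{7}$$
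$$\Big|j(F)-j(E)-\int_\Omega(\chi_F-\chi_E)\,g\,dx\Big|\le C(1+\|\bar u\|_\infty)|D|^2. \tag{8}$$

*Proof.* We omit the superscript $E$. The function
$$-\mathcal L_E(u^F-u)=f_F-f_E+(\mathcal L_F-\mathcal L_E)u^F$$
is $O(1)$ on $D$ and $O(|D|)$ elsewhere. Lemma 3.1 and (5) give (7).

Put $\varsigma=\chi_F-\chi_E$ and $e=(u^F-u)\chi_{\Omega\setminus D}$. Let $\approx$ denote equality up to the error allowed in (8). By (7) and (4),
$$j(F)-j(E)\approx\frac12\int_\Omega\varsigma\big((u_1-\bar u)^2-(u_2-\bar u)^2\big)\,dx+\int_\Omega v\,(-\mathcal L_Ee)\,dy .$$
On $D$ we have $\mathcal L_Ee=O(|D|)$, so this part of the last integral is $\approx0$. For $y\in\Omega_j\setminus D$, subtracting the two state equations gives
$$\begin{aligned}-\mathcal L_Ee(y)&=\int_D\big(\gamma_F(x,y)u^F(x)-\gamma_E(x,y)u(x)\big)\,dx-(\lambda^F-\lambda)(y)\,u^F(y)\\&=\int_\Omega\varsigma(x)\big(k_{1j}u_1(x)-k_{2j}u_2(x)-(k_{j1}-k_{j2})u(y)\big)\,dx+O(|D|^2),\end{aligned}$$
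with all kernels evaluated at $x-y$. We multiply by $v(y)$ and integrate. Extending the integral from $\Omega_j\setminus D$ to $\Omega_j$ changes it by a term $\approx0$, and (8) follows. ∎

For a $C^2$ Jordan curve $\Gamma\subset\Omega$, (8) yields the shape derivative $\int_\Gamma(\nu\kappa+g)\,\mathbf V\cdot\mathbf n\,ds$ in the direction $\mathbf V$. We therefore call $\Gamma$ *stationary* if
$$\nu\kappa+g=0\quad\text{on }\Gamma. \tag{9}$$

## 4 Sharp regularity of optimal interfaces

**Theorem 4.1 (Existence and regularity).** *Under Assumption (A), problem (2) has a minimizer. For every minimizer, $\Gamma\cap\Omega$ is locally a $C^{2,1}$ curve and satisfies (9).*

*Proof.* By (8) we have $|j(F)-j(E)|\le C(1+\|\bar u\|_\infty)|E\Delta F|$. Existence follows from compactness and lower semicontinuity of the perimeter.

Intersection with the convex set $\Omega$ does not increase the perimeter. Hence a minimizer is a $\Lambda$-minimizer with
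$$\Lambda=C(1+\|\bar u\|_\infty). \tag{10}$$
By (F1) it is locally, after a rotation, the subgraph of a $C^1$ function $h$. Varying $h$ inside $\Omega$ and using (8) gives
$$\nu\Big(h'/\sqrt{1+h'^2}\Big)'=g(\cdot,h)$$
in the sense of distributions. The right-hand side is Lipschitz, so $h\in C^{2,1}$. ∎

If the kernels are $C^\infty$ on $\mathbb R^2$ and $f_1,f_2,\bar u$ are smooth, then $g$ is smooth, and by (9) so is $\Gamma\cap\Omega$. All singularities found below are therefore caused by the truncation.

Our examples require global minimizers of known shape. We put
$$\beta=u_1^\emptyset-u_2^\emptyset,\qquad \psi(y)=8(1+|y|^2)^{-3}.$$

**Lemma 4.2.** *Let $Z\subset\Omega$ be compact, with $\beta\neq0$ on $Z$. There are $r_0>0$ and a nonempty, bounded, open set $\mathcal W\subset C^1(\overline\Omega)$ with the following property. For $0<r<r_0$, $x_0\in Z$, $w\in\mathcal W$ and*
$$\bar u(x)=w(x)+\frac{\nu}{r\beta(x_0)}\,\psi\Big(\frac{x-x_0}r\Big), \tag{11}$$
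*problem (2) has a unique minimizer, and its interface is $\{x_0+r\varrho(\theta)e_\theta\}$. As $r\to0$, we have $\varrho\to1$ in $C^2$, uniformly in $(x_0,w)$. For fixed $r$, the function $\varrho\in C^2$ depends continuously on $(x_0,w)$.*

*Proof.* See Appendix A. ∎

We apply this to the nonsymmetric test problem of [1, Section 5]:
$$k_{1j}=5\delta^{-4}\chi_S,\quad k_{2j}=3\delta^{-4}\chi_S,\quad f_1=100,\quad f_2=-10,\quad\delta=0.1,\quad\nu=0.002. \tag{12}$$
There $S$ is the disc $B_\delta(0)$. The general assumptions of [1] also allow the square $S=(-\delta,\delta)^2$.

**Theorem 4.3 (Sharpness).** *For either choice of $S$ in (12) there is a nonempty open set $\mathcal U\subset C^1(\overline\Omega)$ with the following property. For every $\bar u\in\mathcal U\cap C^2(\overline\Omega)$, problem (2) has a unique minimizer, which is bounded by a Jordan curve $\Gamma\subset\Omega$, and*

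1. *for the square, $\Gamma$ is $C^{2,1}$ but not $C^3$;*
2. *for the disc, $\Gamma$ is $C^{3,1/2}$ but not $C^{3,\alpha}$ for any $\alpha>1/2$.*

*The set $\mathcal U$ contains polynomials. For all these data the infimum of $J$ over $\mathcal A$ is not attained.*

*Proof.* The $\lambda_i$ are constants with $\lambda_1>\lambda_2$. Put $k=\chi_S/|S|$, $z=k*(\lambda u)$ and $\zeta=k*v$. Then (5) and (6) become
$$u_i=\frac{f_i+z}{\lambda_i},\qquad v_i=\frac{u_i-\bar u}{\lambda_i}+\zeta,\qquad g=\frac{(u_1-\bar u)^2-(u_2-\bar u)^2}2+110\,\zeta .$$
For $E=\emptyset$, Lemma 3.1 gives $z\le0$. Hence $\beta>0$ and $\lambda_2u_2^\emptyset\le-10$.

Take $x_0=(\delta,\frac12)$ and a small $r$, and let $\mathcal U$ be the set of data (11). It is open, so it contains polynomials. By Lemma 4.2, $\Gamma$ crosses the line $x_1=\delta$ transversally at some point $p$.

For $x$ near $\overline E$, the set $x+S$ contains $E$ and leaves $\Omega$ only through $H=\{y_1\le0\}$. Thus, up to additive constants, $z$ and $\zeta$ equal $k*(\chi_\Omega q)$ with $q=\lambda_2u_2$ and $q=v_2$, respectively. We extend $q$ to a bounded Lipschitz function on $\mathbb R^2$ and write
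$$k*(\chi_\Omega q)=k*q-k*(\chi_Hq).$$
The first term is $C^{1,1}$ by (3). As $x\to p$, the second term equals $a(x)(\langle q\rangle+o(1))$. Here $a=k*\chi_H$, and $\langle q\rangle$ is the mean of $q$ over the segment or point $(p+\overline S)\cap\partial H$. Consequently
$$g(x)=g_0(x)-a(x)\big(c_*+o(1)\big),\qquad g_0\in C^{1,1},$$
where
$$c_*=\Big(\frac{u_1-\bar u}{\lambda_1}-\frac{u_2-\bar u}{\lambda_2}\Big)(p)\,\langle\lambda_2u_2\rangle+110\,\langle v_2\rangle .$$

As $r\to0$ we have $|\bar u(p)|\to\infty$, while $\langle\lambda_2u_2\rangle\le-9$ by (7). The data stay bounded in $L^1$ and on $\partial\Omega$, so $\zeta$ and $\langle v_2\rangle$ stay bounded. Hence $c_*\ne0$ for small $r$, uniformly in $w\in\mathcal W$.

Parametrize $\Gamma$ near $p$ by $t=\delta-x_1$. By (9), the function $\nu\kappa+g_0$ vanishes for $t\le0$. As $t\searrow0$, it is asymptotic to a nonzero multiple of $t$ for the square, and of $t^{3/2}$ for the disc. This proves both negative assertions.

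For the disc, the gradient
$$\nabla\big(k*(\chi_Hq)\big)(x)=k*(\chi_H\nabla q)(x)-(1,0)\int_{\mathbb R} k\big(x-(0,t)\big)\,q(0,t)\,dt$$
is $\frac12$-Hölder, because the end points of the chord of integration are. So $g\in C^{1,1/2}$ near $\Gamma$, and $\Gamma\in C^{3,1/2}$.

Finally, approximating $\varrho$ in $C^1$ by smooth functions shows that the infimum over $\mathcal A$ equals the minimum in (2). By uniqueness it is not attained. ∎

## 5 Nowhere smooth optimal interfaces

In Theorem 4.3 the interface crosses a fixed singular line of the state. We now show that the interface can also create singularities itself and spread them along its whole length.

**Assumption (B).**

- For all $j$ we have $k_{1j}=c_1\chi_{B_\delta(0)}$, where $c_1>0$ and $0<\delta<\frac12$.
- The kernel $k_{2j}=k_2$ does not depend on $j$ and is $C^\infty$ on $[-1,1]^2$.
- We have $f_1,f_2,\bar u\in C^\infty(\overline\Omega)$ and $f_1,f_2>0$.

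One example is $k_2=c_2\chi_{B_2(0)}$, which gives a piecewise constant kernel with two horizons, as admitted in [1]. Another is a smooth bump function with the same horizon $\delta$.

### 5.1 A billiard on the interface

Let $U=(\delta,1-\delta)\times(0,\delta)$. For $x\in U$ the circle $\partial B_\delta(x)$ meets $\partial\Omega$ in the two points
$$\mathbf b_\pm(x)=(b_\pm(x),0)=x+\delta e_{\theta_\pm(x)},\qquad b_\pm(x)=x_1\pm\sqrt{\delta^2-x_2^2},$$
where $\theta_+=-\arcsin(x_2/\delta)$ and $\theta_-=\pi+\arcsin(x_2/\delta)$. The functions $(b_+,b_-)$ are smooth coordinates on $U$.

We call $\Gamma$ a *small oval* if it is a $C^2$ Jordan curve in $U$ with $\kappa>4/\delta$. Its interior $E\subset U$ is then convex and has diameter less than $\delta/2$. Let $\xi(s)$ be a counterclockwise arclength parametrization.

**Lemma 5.1.** *Let $\Gamma$ be a small oval.*

*(a) A circle of radius $\delta$ that meets $\Gamma$ either crosses it transversally at exactly two points or touches it at exactly one. In the second case the enclosed disc contains $E$ or is disjoint from $E$.*

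*(b) For $x\in\Gamma$ and $y\in\overline E$, we have $|y-\mathbf b_\pm(x)|=\delta$ if and only if $b_\pm(y)=b_\pm(x)$.*

*(c) Each of the functions $b_\pm|_\Gamma$ has exactly two critical points. These four points are nondegenerate and distinct.*

*Proof.* (a) The center $z$ of the circle has distance greater than $\delta/2$ from $\overline E$. At a critical point of $\frac12|\xi-z|^2$ the second derivative is $1\pm\kappa|\xi-z|\ne0$. It is positive only if $z$ lies on the outer normal, which by convexity happens at one point. So the function has exactly two critical points, and (a) follows.

(b) Within $U$, the circle about $(b,0)$ is the disjoint union of the relatively open sets $\{b_+=b\}$ and $\{b_-=b\}$. By (a) its intersection with $\overline E$ is connected, so it lies in one of them.

(c) A point $x$ is critical exactly if the circle about $\mathbf b_\pm(x)$ touches $\Gamma$ there. By (a), a critical value is taken only once, so it is the maximum or the minimum. Differentiating $|\xi-\mathbf b_\pm(\xi)|^2=\delta^2$ twice at such a point gives
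$$(\xi_1-b_\pm)\,(b_\pm\circ\xi)''\in\{1+\delta\kappa,\,1-\delta\kappa\},$$
and both values are nonzero. The four points are distinct because $x,\mathbf b_+(x),\mathbf b_-(x)$ are never collinear. ∎

We call the four critical points *seeds*. Let $\iota_\pm\colon\Gamma\to\Gamma$ exchange the two points with the same value of $b_\pm$ and fix the critical points of $b_\pm$. The *billiard map* is $T=\iota_+\circ\iota_-$.

Starting from a fixed point $p_0$ of $\iota_+$, we define
$$p_1=\iota_-p_0,\qquad p_2=\iota_+p_1,\qquad p_3=\iota_-p_2,\quad\dots$$
We measure local regularity by
$$\sigma(p)=\sup\{N\in\mathbb N:\Gamma\text{ is }C^N\text{ near }p\}.$$

**Theorem 5.2 (Exact regularity of stationary ovals).** *Let (B) hold and let $\Gamma$ be a stationary small oval.*

1. *The curve $\Gamma$ is $C^7$, and $\sigma=7$ at each seed. In particular $\Gamma\notin\mathcal A$.*
2. *If $T$ has irrational rotation number, then $\sigma(p_n)=7+5n$ for all $n\ge0$, and the points $p_n$ are dense in $\Gamma$. In particular no arc of $\Gamma$ is $C^\infty$.*

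### 5.2 Creation and propagation of singularities

We first isolate the nonsmooth part of $g$. Put
$$m(z)=\int_{E\cap B_\delta(z)}u\,dy,\qquad\Phi(x)=\int_{\Omega\cap B_\delta(x)}m(z)\,dz .$$
Under (B) the $\lambda_i$ are constants, and convolution with $k_2$ maps $L^1(\Omega)$ into $C^\infty(\overline\Omega)$. By (5), the functions $u_i-c_1m/\lambda_i$ and $v_2-c_1m/\lambda_2^2$ are therefore smooth on $\overline\Omega$.

Near $\overline E$ the function $m$ is constant, so $u_1$ and $u_2$ are smooth there. Moreover $u_1>0$ by Lemma 3.1. For $x$ near $\overline E$ we also have
$$\int_{B_\delta(x)}v\,dy=\int_{\Omega\cap B_\delta(x)}v_2\,dy+\int_E(v_1-v_2)\,dy .$$
The integral of a smooth function over $\Omega\cap B_\delta(x)$ is smooth in $x\in U$. Hence (9) takes the form
$$\nu\kappa+g_0+\frac{c_1^2}{\lambda_2^2}\,u_1\Phi=0\quad\text{on }\Gamma, \tag{13}$$
with $g_0$ smooth near $\overline E$.

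The derivative of $\Phi$ along $\Gamma$ is the continuous function
$$W(s)=\delta\int_{\theta_+(\xi(s))}^{\theta_-(\xi(s))}m(\xi(s)+\delta e_\theta)\;e_\theta\cdot\xi'(s)\,d\theta. \tag{14}$$
Since $u_1>0$, equation (13) and a bootstrap give, locally and for every $N\ge3$,
$$\Gamma\in C^N\iff W\in C^{N-3}. \tag{15}$$
In particular $\Gamma\in C^3$.

Now fix $p=\xi(0)$ and suppose that $\Gamma$ is $C^N$ near $p$, with $N\ge3$. Choose a smooth cutoff $\eta$ that equals $1$ near $p$. We take its support so small that $\Gamma$ is $C^N$ on a neighborhood of it, and that it contains neither of the points $\iota_\pm p$ unless that point is $p$.

Replacing $u$ by $\eta u_1$ and by $(1-\eta)u_1$ in the definition of $m$ gives decompositions $m=m^0+m^1$ and $W=W^0+W^1$. The first part creates singularities.

**Lemma 5.3.** *If $p$ is not a seed, then $W^0\in C^{N-2}$ near $0$. If $p$ is a seed, then near $0$*
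$$W^0(s)=R_0(s)+|s|^5R_1(s),\qquad R_0,R_1\in C^{N-2},\quad R_1(0)\neq0 .$$

*Proof.* Write $\mathbf n=e_{\vartheta(s)}$ and put
$$e=e_{\vartheta(s)+\omega},\qquad z=\xi(s)+\delta e,\qquad M(s,\omega)=m^0(z).$$
Then
$$W^0(s)=\delta\int_{\omega_+(s)}^{\omega_-(s)}M(s,\omega)\sin\omega\,d\omega,\qquad\omega_\pm=\theta_\pm\circ\xi-\vartheta\in C^{N-1}. \tag{16}$$
We use the formula
$$\nabla m^0(z)=\frac1\delta\int_{E\cap\partial B_\delta(z)}\eta(y) u_1(y)\,(y-z)\,d\mathcal H^1(y). \tag{17}$$
If $\omega_0\notin\pi\mathbb Z$, the corresponding circle crosses $\Gamma$ transversally. Those end points of the arc in (17) that lie in the support of $\eta$ are $C^N$ functions of $z$. So $M$ is $C^{N-1}$ near $(0,\omega_0)$.

For $\omega_0\in\pi\mathbb Z$ we claim that, near $(s,\tau)=(0,0)$,
$$M(s,\omega_0+\tau)=M_0+|\tau|^3\mu(s,\tau), \tag{18}$$
with a constant $M_0$ and a nonvanishing $\mu\in C^{N-2}$.

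To prove this, write $\xi(s+t)-\xi(s)=t\xi'(s)+t^2\Xi(s,t)$ with $\Xi\in C^{N-2}$. For $\omega=\omega_0+\tau$ we obtain
$$|\xi(s+t)-z|^2-\delta^2=t\,(tQ-2\delta\sin\omega),\qquad Q=|\xi'+t\Xi|^2-2\delta\,\Xi\cdot e .$$
At $t=\tau=0$ we have $Q=1+\delta\kappa\cos\omega_0\ne0$. The implicit function theorem gives a root $t_*(s,\tau)\in C^{N-2}$ of the bracket. Since $t_*=2\delta\sin\omega/Q$, it equals $\tau$ times a nonvanishing $C^{N-2}$ function.

By Lemma 5.1(a), the arc in (17) is the short arc between $\xi(s)$ and $\xi(s+t_*)$. It consists of the points
$$y(\alpha)=z-\delta\cos\alpha\;e+\delta\sin\alpha\;e^\perp$$
with $\alpha$ between $0$ and $\alpha_*$, where $\delta\sin\alpha_*=t_*(\xi'+t_*\Xi)\cdot e^\perp$. Thus $\alpha_*$ is also $\tau$ times a nonvanishing $C^{N-2}$ function. Formula (17) gives
$$\partial_\omega M=\delta^2\operatorname{sgn}(\alpha_*)\int_0^{\alpha_*}u_1(y(\alpha))\sin\alpha\,d\alpha=\tau|\tau|\,\mu_1(s,\tau),$$
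with a nonvanishing $\mu_1\in C^{N-2}$. By Lemma 5.1(a), $M(s,\omega_0)$ is identically $0$ or identically $\int_E\eta u_1$. Integration proves (18) with $\mu=\int_0^1t^2\mu_1(s,t\tau)\,dt$.

It follows that the integral (16), with its limits frozen at $\omega_\pm(0)$, is $C^{N-2}$ in $s$. The integral from $\omega_\pm(0)$ to $\omega_\pm(s)$ is $C^{N-1}$ unless $\omega_\pm(0)\in\pi\mathbb Z$. This exception occurs exactly if $p$ is a seed, and then for one sign only.

For that sign put $\tau(s)=\omega_\pm(s)-\omega_\pm(0)$. By (18), the remaining integral is, up to a sign and a $C^{N-1}$ term,
$$|\tau(s)|^5\int_0^1t^3\,\frac{\sin(t\tau(s))}{\tau(s)}\,\mu(s,t\tau(s))\,dt .$$
Finally, we differentiate $\delta\sin\omega_\pm=(\mathbf b_\pm(\xi)-\xi)\cdot\xi'$ at the seed. The derivative of the right-hand side is $-1-\delta\kappa\cos\omega_\pm(0)\ne0$, so $\tau'(0)\neq0$. Hence $\tau(s)/s$ is a nonvanishing $C^{N-2}$ function, which completes the proof. ∎

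The second part transports singularities from $\iota_\pm p$ to $p$.

**Lemma 5.4.** *Near $0$ we have $W^1=\xi'\cdot(Y_0+Y_++Y_-)(\xi)$, where $Y_0$ is a smooth vector field and $Y_\pm=0$ if $\iota_\pm p=p$. If $q=\iota_\pm p\ne p$, the following holds for every integer $l\ge3$.*

*(a) If $\sigma(q)\ge l$, then $Y_\pm\in C^{l+2}$ near $p$.*

*(b) If $\sigma(q)=l$ and $\sigma(p)\ge l+4$, then $\xi'\cdot Y_\pm(\xi)$ is not $C^{l+3}$ near $0$.*

*Proof.* For $0<|x-y|<2\delta$, the inequality $|x+\delta e_\theta-y|<\delta$ describes the arc between the angles
$$\Theta_{1,2}(x,y)=\arg(y-x)\mp\arccos\frac{|y-x|}{2\delta}.$$
By Fubini's theorem, $W^1=\xi'\cdot Y(\xi)$ with
$$Y(x)=\int_E(1-\eta(y))u_1(y)H(x,y)\,dy,\qquad H(x,y)=\delta\int_{\Theta_1}^{\Theta_2}\chi_\Omega(x+\delta e_\theta)\,e_\theta\,d\theta .$$

Let $y_0\in\overline E\setminus\{p\}$. The kernel $H$ is smooth near $(p,y_0)$ unless some $\Theta_i$ equals $\theta_+$ or $\theta_-$ there, modulo $2\pi$. By Lemma 5.1(b) this means $b(y_0)=b(p)$ for $b=b_+$ or $b=b_-$. Only one of the two can occur, because $y_0\ne p$.

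Near such a point, $\Theta_i(x,y)-\theta_\pm(x)$ and $b(y)-b(x)$ have the same zero set, and both have nonzero gradient in $y$. They therefore differ by a nonvanishing smooth factor. Consequently
$$H(x,y)=H_0(x,y)+H_1(x,y)\,\big(b(y)-b(x)\big)_+ ,$$
where $H_0,H_1$ are smooth and $H_1(p,y_0)$ is a nonzero multiple of $\mathbf b_\pm(p)-p$.

We now use a partition of unity in $y$ and the coordinates $(\tau,t)=(b_\pm,b_\mp)$. Pieces on which $H$ is smooth, and pieces compactly supported in $E$, give smooth functions of $x$. These form $Y_0$.

By Lemma 5.1(a), what remains is one piece at each point $q=\iota_\pm p\neq p$. There $\Gamma$ is a graph $t=h(\tau)$, and $h$ has the same regularity as $\Gamma$. Integrating in $t$ first, we obtain
$$Y_\pm(x)=\Psi(x,b(x)),\qquad \Psi(x,\tau_0)=\int_{\tau_0}^\infty(\tau-\tau_0)\,A(x,\tau,h(\tau))\,d\tau .$$
Here $A$ is smooth and compactly supported in $\tau$, and $\partial_tA$ at $(p,q)$ is a nonzero multiple of $\mathbf b_\pm(p)-p$.

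We have $\partial_{\tau_0}^2\Psi=A(x,\tau_0,h(\tau_0))$. Thus, if $h\in C^l$ near $b(p)$, then $\Psi$ and all its $x$-derivatives are $C^{l+2}$ near $(p,b(p))$. This proves (a).

For (b), put $\tau(s)=b(\xi(s))$. Since $\xi\in C^{l+4}$, the chain rule gives
$$\big(\xi'\cdot Y_\pm(\xi)\big)''=(\tau')^2\;\xi'\cdot A(\xi,\tau,h(\tau))+\text{a }C^{l+1}\text{ function}.$$
Because $\iota_\pm p\ne p$, both $\tau'(0)$ and $\xi'(0)\cdot\partial_tA$ are nonzero. If the left-hand side were $C^{l+1}$, the implicit function theorem would give $h\circ\tau\in C^{l+1}$. Then $h\in C^{l+1}$ near $b(p)$, which contradicts $\sigma(q)=l$. ∎

*Proof of Theorem 5.2.* Suppose that $\Gamma$ is $C^N$ everywhere, with $3\le N\le6$. Since $|s|^5\in C^4$, Lemmas 5.3 and 5.4(a) give $W\in C^{N-2}$. By (15), $\Gamma\in C^{N+1}$. Hence $\Gamma\in C^7$.

At a seed, the same lemmas with $N=7$ give $W-|s|^5R_1\in C^5$, where $R_1\in C^5$ does not vanish. So $W\notin C^5$, and $\sigma=7$ by (15). This proves the first part.

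Next let $p$ be any point that is not a seed, and suppose $\sigma(\iota_+p),\sigma(\iota_-p)\ge l$. If $\Gamma$ is $C^N$ near $p$ with $N\le l+4$, the two lemmas give $W\in C^{N-2}$, so $\Gamma$ is $C^{N+1}$ near $p$. Therefore
$$\sigma(p)\ge5+\min\{\sigma(\iota_+p),\sigma(\iota_-p)\}. \tag{19}$$

Now assume that $T$ has irrational rotation number. Then no $p_n$ with $n\ge1$ is a seed. Otherwise, for the first such $n$, the set $\{p_0,\dots,p_n\}$ would be invariant under both involutions, and $T$ would have a periodic point.

For $n\ge1$ the two points $\iota_\pm p_n$ are $p_{n-1}$ and $p_{n+1}$. Induction on $i$ in (19) shows that $\sigma(p_n)\ge7+5i$ whenever $n\ge i$. In particular $\sigma(p_n)\ge7+5n$.

We prove equality by induction on $n$. Let $\sigma(p_{n-1})=l=7+5(n-1)$, and suppose that $\Gamma$ is $C^{l+6}$ near $p_n$. Then $W\in C^{l+3}$ there by (15). By Lemmas 5.3 and 5.4(a), the term $W^0$ and the contributions of $Y_0$ and of $p_{n+1}$ are also $C^{l+3}$. Hence so is the contribution of $p_{n-1}$, which contradicts Lemma 5.4(b). Thus $\sigma(p_n)=7+5n$.

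It remains to prove density. Away from its fixed points, $\iota_\pm$ is $C^7$. Near a fixed point $p$, Lemma 5.1(c) provides a $C^5$ coordinate $t$ on $\Gamma$ with $|b_\pm-b_\pm(p)|=t^2$, in which $\iota_\pm(t)=-t$. So $T$ is an orientation-preserving $C^5$ diffeomorphism. By (F4) the points $p_{2n}=T^np_0$ are dense. ∎

### 5.3 A global minimizer without smooth arcs

**Theorem 5.5 (Nowhere smooth optimal interface).** *Let the kernels satisfy (A) and (B), with $c_1\pi\delta^2\ne\int k_2$. Let $f_1=f_2=1$ and $\nu>0$. Then there is a polynomial $\bar u$ for which (2) has a unique minimizer whose interface is a strictly convex $C^7$ Jordan curve without any $C^\infty$ arc.*

*Proof.* By (5),
$$\beta=(1+k_2*u^\emptyset)\,(\lambda_1^{-1}-\lambda_2^{-1}),$$
which vanishes nowhere. We apply Lemma 4.2 to the segment of centers $x_0(t)=(\frac12,t)$, $t\in[\delta/2,\delta/\sqrt2]$.

Fix $w\in\mathcal W$ and a small $r$. The data (11) form a continuous path in $C^1(\overline\Omega)$. We approximate it uniformly by a piecewise linear path of polynomials $\bar u_t$. Since $\mathcal W$ is open, we may assume that each $\bar u_t$ is again of the form (11), with center $x_0(t)$. For small $r$, the optimal interfaces $\Gamma_t$ are stationary small ovals, and they depend continuously on $t$ in $C^2$.

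We regard the billiard maps $T_t$ as maps of the polar angle $\theta$. For a function on the circle with exactly two critical points, both nondegenerate, the involution exchanging points of equal value depends continuously on the function in $C^2$. So $T_t$ depends continuously on $t$, and by (F4) so does its rotation number.

As $r\to0$,
$$\frac{b_\pm(x_0+r\varrho(\theta)e_\theta)-b_\pm(x_0)}r\ \longrightarrow\ \nabla b_\pm(x_0)\cdot e_\theta\quad\text{in }C^2 .$$
The vector $\nabla b_\pm$ is parallel to $e_{\theta_\pm}$, so $\iota_\pm$ tends to the reflection $\theta\mapsto2\theta_\pm(x_0)-\theta$. Hence $T_t$ tends to the rotation by $-4\arcsin(t/\delta)$.

At the two ends of the segment the rotation numbers thus tend to $-\frac13$ and $-\frac12$ modulo $1$. For small $r$ they differ, so some $T_t$ has irrational rotation number. Theorem 5.2 applies to this $\Gamma_t$. ∎

## 6 Concluding remarks and future work

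We have shown that the identification problem of [1] need not have a solution in its smooth shape space, even for polynomial data. Under Assumption (A), interior regularity $C^{2,1}$ always holds and $C^3$ can fail. Admitting piecewise smooth curves does not restore existence, since the unique optimal interface may have no smooth arc.

Our examples use small inclusions near the boundary and data with a narrow peak. We make no claim about the particular data used in the experiments of [1]. It remains open whether $C^{2,1}$ is optimal for interaction discs on the unit square, and whether nowhere smooth minimizers occur when both phases are sharply truncated at the same horizon. Singular kernels are not treated here.

## Appendix A. Proof of Lemma 4.2

Constants may now also depend on $Z$. With $\varepsilon>0$ to be chosen, let
$$\mathcal W=\big\{w\in C^1(\overline\Omega):\ \|w-u^\emptyset\|_\infty<\varepsilon,\ \|\nabla w\|_\infty<\|\nabla u^\emptyset\|_\infty+1\big\}.$$
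This set is bounded and open. It is nonempty, as one sees by mollifying a Lipschitz extension of $u^\emptyset$. The data (11) satisfy $\|\bar u\|_\infty\le C/r$ and $\|\bar u\|_{L^1}\le C$. All estimates below are uniform in $(x_0,w)$.

**Step 1: Rescaling.** For $F\subset\Omega$ put $e=u^F-u^\emptyset$. Then $\|e\|_\infty\le C$ and $\|e\|_{L^1}\le C|F|$, and
$$J(F)-J(\emptyset)=\nu P(F)+\frac12\int_\Omega e^2+\int_\Omega(u^\emptyset-w)e-\int_\Omega(\bar u-w)e .$$
The isoperimetric inequality gives $|F|\le|F|^{1/2}\le P(F)$. We fix $\varepsilon$ so small that the third term is at least $-\frac\nu2P(F)$. The last term is $O(r)$. Hence every minimizer $E$ satisfies $P(E)\le Cr$ and $|E|\le Cr^2$.

If $F=x_0+rH$ with $|H|\le C$, then (7) gives $e=\beta\chi_F+O(r^2)$. Since $\beta$ is Lipschitz and $\int|y|\psi(y)\,dy<\infty$, we obtain
$$\frac{J(F)-J(\emptyset)}{\nu r}=I(H)+O(r),\qquad I(H):=P(H)-\int_H\psi\,dy .$$
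For a minimizer $E=x_0+rG$ it follows that $I(G)\le I(B_1)+Cr$. By (10), $G$ is a $\Lambda$-minimizer with $\Lambda$ independent of $r$.

**Step 2: Convergence in $C^1$.** The vector field $X(y)=2y/(1+|y|^2)$ satisfies $|X|\le1$ and equals the outer normal on $\partial B_1$. Moreover,
$$\operatorname{div}X-\psi=\frac{4(|y|^2-1)}{(1+|y|^2)^3}.$$
The divergence theorem gives
$$\int_{\partial G}(1-X\cdot\mathbf n)\,ds+\int_{G\Delta B_1}|\operatorname{div}X-\psi|\,dy=I(G)-I(B_1)\le Cr .$$
Outside $B_2$ we have $|X|\le\frac45$. So the part of $\partial G$ outside $B_2$ has length $O(r)$, and (F2) implies $G\subset B_3$ for small $r$. The second integral then shows that $|G\Delta B_1|\to0$. By (F3), $\partial G$ is a radial graph with $\varrho\to1$ in $C^1$.

**Step 3: Convergence in $C^2$.** Lemma 3.1 gives $\|v\|_{L^1}\le C$ and $\|v\|_\infty\le C/r$. By (3) and (6), the function $g+(u_1-u_2)\bar u$ is bounded by $C$ and has Lipschitz constant at most $C/r$. By (7),
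$$(u_1-u_2)(x_0+r\,\cdot\,)=\beta(x_0)+O(r)\quad\text{in }W^{1,\infty}(B_3).$$
Hence $\tilde g(y):=\frac r\nu\, g(x_0+ry)$ satisfies
$$\|\tilde g+\psi\|_{W^{1,\infty}(B_3)}\le Cr. \tag{20}$$
By (9) the curvature of $\partial G$ equals $-\tilde g$, which tends to $1$ uniformly on $\partial G$. Thus $\varrho\to1$ in $C^2$, and $\varrho$ is bounded in $C^{2,1}$.

**Step 4: Uniqueness and continuity.** Keep $\tilde g$ fixed and consider
$$\tilde I(h)=\int_0^{2\pi}\Big(\sqrt{h^2+h'^2}+\int_1^{h(\theta)}t\,\tilde g(te_\theta)\,dt\Big)\,d\theta .$$
By (9), $\varrho$ is a critical point of $\tilde I$. The first term of the integrand is convex in $(h,h')$. The derivative of $-t\psi(te_\theta)$ at $t=1$ equals $2$. So by (20), for small $r$, the function $t\,\tilde g(te_\theta)$ has slope at least $1$ on a fixed neighborhood of $t=1$.

If $\hat\varrho$ describes a second minimizer, then (8) and this convexity give
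$$0\ge\tilde I(\hat\varrho)-\tilde I(\varrho)-Cr^2\|\hat\varrho-\varrho\|_{L^2}^2\ge\big(\tfrac12-Cr^2\big)\|\hat\varrho-\varrho\|_{L^2}^2 .$$
Hence $\hat\varrho=\varrho$ for small $r$.

Finally, fix $r$ and let $(x_0,w)$ converge in $Z\times\mathcal W$. By the $C^{2,1}$ bound, every subsequence of the corresponding functions $\varrho$ has a further subsequence that converges in $C^2$. Each limit describes a minimizer for the limiting data. Uniqueness then gives the asserted continuity. ∎
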